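# THE SET-VALUED EKELAND PRINCIPLE: NECESSARY AND SUFFICIENT CONDITIONS AND THE GEOMETRY OF THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a metric space with at least two points, $C$ a closed convex cone in a normed space, and $H$ any nonempty subset of $C$. We determine exactly when Ekeland's principle with perturbation $\gamma d(\cdot,\cdot)H$ holds for all set-valued functions on $M$ with closed epigraph and $C$-bounded range. For complete $M$, it follows that the supplementary hypotheses in the theorem of Liu and Ng can be deleted if and only if no infinite bounded subset of $M$ is isometric to a set of reals. Moreover, the principle holds on a complete $M$ with some closed nonconvex $H+C$ if and only if $M$ has small rough angles. We apply the criterion to error bounds for finite systems of lower semicontinuous inequalities.

**Key words.** Ekeland's variational principle, set perturbation, partial order, small rough angles, error bound

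**AMS subject classifications.** 58E30, 49J53, 54E50, 90C31

## 1. Introduction

Let $f$ be a lower semicontinuous (lsc) function, bounded below, on a complete metric space $(M,d)$. Given $\gamma>0$ and $x_0\in\operatorname{dom}f$, Ekeland's principle [4] supplies a point $\bar x$ which strictly minimizes $f+\gamma d(\cdot,\bar x)$ and satisfies $f(\bar x)+\gamma d(x_0,\bar x)\le f(x_0)$.

Now let $Y$ be a normed space, $C\subset Y$ a closed convex cone, and $\emptyset\ne H\subset C$. For $F:M\to2^Y$ the corresponding conclusions are

$$F(x_0)\subset F(\bar x)+\gamma d(x_0,\bar x)H+C \tag{1.1}$$

and

$$F(\bar x)\not\subset F(x)+\gamma d(x,\bar x)H+C,\qquad\forall x\in M\setminus\{\bar x\}. \tag{1.2}$$

Call $F$ *admissible* if $F(M)\subset B+C$ for some bounded set $B$ and $\operatorname{epi}F:=\{(x,y):y\in F(x)+C\}$ is closed. We say that $(M,C,H)$ has the *Ekeland property* if, for every admissible $F$, every $\gamma>0$ and every $x_0\in\operatorname{dom}F$, some $\bar x\in\operatorname{dom}F$ satisfies (1.1) and (1.2).

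Liu and Ng [11, Theorem 3.5] proved the Ekeland property when $M$ is complete, $Y$ is a Banach space,

$$H\text{ is closed and convex},\quad 0\notin H,\quad \exists\,\zeta>0:\ d(v,-C)\ge\zeta\|v\|\ \ \forall v\in\operatorname{cone}H, \tag{1.3}$$

and one of three supplementary hypotheses holds:

- (i) $\|h\|\le\langle y^*,h\rangle$ on $H$ for some $y^*$ in the positive polar $C^+$;
- (ii) $H$ is bounded;
- (iii) $Y$ is reflexive.

More general sufficient conditions are due to Tammer and Zălinescu [15], Khanh and Quy [9], Qiu [12, 13], and Hamel and Zălinescu [7]. In their results on the perturbation $d(\cdot,\cdot)H$, the set $H+C$ is convex, and what is asked of $M$ is a form of completeness.

This paper characterizes the triples $(M,C,H)$ with the Ekeland property, assuming only that $M$ has at least two points (Theorem 3.2). The answer depends on the isometric geometry of $M$. For complete $M$ we obtain the following.

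- If $H+C$ is convex, the criterion splits into conditions on $M$ alone and on $(C,H)$ alone (Theorem 4.1). Hypotheses (i)–(iii) can be deleted exactly when no infinite bounded subset of $M$ is isometric to a subset of $\mathbb R$ (Corollary 4.3). On such spaces there is even a principle that needs no topology on $Y$ (Theorem 4.4).
- Some closed nonconvex $H+C$ has the Ekeland property exactly when $M$ has small rough angles in the sense of Zolotov [17] (Theorem 4.5).
- If $M$ is a nonzero Banach space, the Ekeland property is equivalent to three conditions: convexity of $H+C$, $0\notin\operatorname{cl}(H+C)$, and a condition on convex series in $H$ (Corollary 4.6).

Section 5 applies the criterion to error bounds whose residual is measured in an arbitrary monotone norm.

## 2. Notation and Auxiliary Results

Vector spaces are real, and sequences are indexed by $n=0,1,2,\dots$. A metric space is *proper* if its closed balls are compact. We write $\operatorname{dom}F:=\{x:F(x)\neq\emptyset\}$, and $\operatorname{cone}H$ is the convex conic hull of $H$. The notation $y\le_Cy'$ means $y'-y\in C$. A set is *$C$-bounded* if it lies in $B+C$ for some bounded $B$.

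Throughout,

$$K:=H+C.$$

Since $H\subset C$,

$$tK=tH+C,\qquad sK\subset tK\subset C\qquad(s\ge t>0). \tag{2.1}$$

If $K$ is convex, then also

$$sK+tK=(s+t)K\qquad(s,t>0). \tag{2.2}$$

An *$H$-series* is a formal series $\sum_i\alpha_ih_i$ with $\alpha_i>0$ and $h_i\in H$. Its partial sums are $s_n:=\sum_{i<n}\alpha_ih_i$, so $s_0=0$. It is *majorized* if $s_n\le_Cb_n$ for some bounded sequence $\{b_n\}$. Its *lower set* is

$$L:=\operatorname{cl}\bigcup_n(s_n-C).$$

If the series converges, its sum belongs to $L$. Since $L-C=L$,

$$L\cap tH\ne\emptyset\iff L\cap tK\ne\emptyset\qquad(t>0). \tag{2.3}$$

The first lemma extends [11, Lemma 2.2] by requiring convergence of subsequences only. It uses the classical method of well-ordered chains (cf. [8]).

**Lemma 2.1.** *Let $\preceq$ be a partial order on a subset $A$ of a metric space. Suppose that every strictly decreasing sequence in $A$ has a subsequence converging to a point of $A$ which is a lower bound of the sequence. Then below each $x_0\in A$ there is a minimal point of $A$.*

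*Proof.* Suppose there is none below $x_0$. We construct a strictly decreasing family $\{x_\beta\}_{\beta<\omega_1}$ by transfinite recursion. At a successor ordinal we use nonminimality. At a countable limit ordinal we take a lower bound of a cofinal sequence.

The set $T$ of these points is totally bounded. Otherwise it would contain an infinite $\varepsilon$-separated set, and hence a strictly decreasing sequence with no convergent subsequence. Thus $T$ is an uncountable separable metric space. By the Lindelöf property, it has a point $x_\beta$ each of whose neighborhoods contains uncountably many points of $T$.

Choose $\beta<\beta_0<\beta_1<\cdots$ with $x_{\beta_n}\to x_\beta$. The hypothesis gives $x_\beta\preceq x_{\beta_0}$, contradicting strict decrease. □

A subset of $M$ is *collinear* if it is isometric to a subset of $\mathbb R$. We call $M$ *line-sparse* if all its bounded collinear subsets are finite.

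**Lemma 2.2.** *Let distinct points $x_n$ converge to $a\notin\{x_n\}$. Put $r:=d(x_0,a)$ and $t_n:=\sum_{i<n}d(x_i,x_{i+1})$. If $t_n<r$ for all $n$, then $t_n\to r$ and $M$ is not line-sparse.*

*Proof.* From $d(x_0,x_n)\le t_n<r$ we get $t_n\to r$. Consequently $d(x_n,a)\le r-t_n$. For $m<n$,

$$r\le t_m+d(x_m,x_n)+(r-t_n).$$

Thus $d(x_m,x_n)\ge t_n-t_m$, and the triangle inequality gives equality. So $\{x_n\}$ is an infinite bounded collinear set. □

**Lemma 2.3.** *Let $Y$ be a Banach space, and suppose that one of the following holds:*

- *(a) $\|h\|\le\langle y^*,h\rangle$ on $H$ for some $y^*\in C^+$;*
- *(b) $Y$ contains no isomorphic copy of $c_0$, and $d(v,-C)\ge\zeta\|v\|$ on $\operatorname{cone}H$ for some $\zeta>0$.*

*Then every majorized $H$-series converges.*

*Proof.* Let $s_n\le_Cb_n$ with $\|b_n\|\le R$. In case (a), as in [11], $\sum_{i<n}\alpha_i\|h_i\|\le\langle y^*,b_n\rangle\le R\|y^*\|$.

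In case (b), each finite subsum $v$ satisfies $v\le_Cb_n$ for some $n$. Hence $\zeta\|v\|\le d(v,-C)\le R$. The Bessaga–Pełczyński theorem [2] states that, in a Banach space without a copy of $c_0$, a series converges whenever its finite subsums form a bounded set. □

## 3. A Criterion for the Ekeland Property

In this section and the following ones, $M$ has at least two points. We use two conditions on the pair $(C,H)$:

**(U)** No series $\sum_ih_i$ with $h_i\in H$ is majorized.

**(P)** There is no nonempty closed $C$-bounded set $A$ with $A+C=A$ and $A\subset A+H$.

**Proposition 3.1.** *Condition (U) implies both (P) and $0\notin\operatorname{cl}K$. If $K$ is convex, (U) is equivalent to $0\notin\operatorname{cl}K$.*

*Proof.* If $A$ violates (P) and $y\in A$, choose inductively $h_i\in H$ with $y-\sum_{i<n}h_i\in A$ for all $n$. Since $A$ is $C$-bounded, $\sum h_i$ is majorized.

If $0\in\operatorname{cl}K$, choose $k_i\in K$ with $\|k_i\|\le2^{-i}$ and $h_i\in H$ with $h_i\le_Ck_i$. Again $\sum h_i$ is majorized.

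Finally, let $K$ be convex and $\sum_{i<n}h_i\le_Cb_n$ with $\{b_n\}$ bounded. By (2.2), $b_n/n\in K$ for $n\ge1$, so $0\in\operatorname{cl}K$. □

The criterion consists of the following four conditions.

**(E1)** $M$ is complete.

**(E2)** $d(x,y)K+d(y,z)K\subset d(x,z)K$ for all distinct $x,y,z\in M$.

**(E3)** At least one of the following holds:

- (a) (U) holds;
- (b) $M$ is proper, (P) holds and $0\notin\operatorname{cl}K$;
- (c) $M$ is compact and (P) holds.

**(E4)** If distinct points $x_n$ converge to $a\notin\{x_n\}$ and an $H$-series $\sum_id(x_i,x_{i+1})h_i$ is majorized, then its lower set meets $d(x_0,a)H$.

**Theorem 3.2.** *Let $M$ be a metric space with at least two points, $C$ a closed convex cone in a normed space, and $\emptyset\ne H\subset C$. Then $(M,C,H)$ has the Ekeland property if and only if (E1)–(E4) hold.*

*Proof.* Replacing $F$ by $\gamma^{-1}F$, we may take $\gamma=1$. Put $E(x):=F(x)+C$ and, following [11], define on $\operatorname{dom}F$

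$$x'\preceq x\iff F(x)\subset F(x')+d(x,x')H+C\iff E(x)\subset E(x')+d(x,x')H. \tag{3.1}$$

This relation is reflexive, and $x'\preceq x$ implies $E(x)\subset E(x')$. Conclusion (1.1) says that $\bar x\preceq x_0$. Conclusion (1.2) says that $\bar x$ is minimal, in the sense that no $x\ne\bar x$ satisfies $x\preceq\bar x$.

**Necessity.** Take a finite or infinite sequence of distinct points $x_n$, and elements $h_n\in H$. Put $d_n:=d(x_n,x_{n+1})$ and $s_n:=\sum_{i<n}d_ih_i$. Define

$$F(x_n):=\{-s_n\},\qquad F(x):=\emptyset\ \text{ elsewhere}. \tag{3.2}$$

Then $x_{n+1}\preceq x_n$, so no term with a successor is minimal.

*Condition (E2).* For three points $x_0,x_1,x_2$, the function (3.2) is admissible and only $x_2$ can be minimal. Therefore $x_2\preceq x_0$, that is, $d_0h_0+d_1h_1\in d(x_0,x_2)K$. As $h_0,h_1$ are arbitrary, adding $C$ gives (E2).

*Condition (E1).* If an infinite sequence has no cluster point and $\sum d_ih_i$ is majorized, then (3.2) is admissible and has no minimal point. Hence

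$$\textstyle\sum_i d_ih_i\text{ is majorized}\ \Longrightarrow\ \{x_n\}\text{ has a cluster point}. \tag{3.3}$$

A nonconvergent Cauchy sequence has a subsequence of distinct points with $\sum d_i<\infty$. With constant $h_i$, this contradicts (3.3).

*Condition (E3).* Suppose that $A$ violates (P). Take $x\ne x'$, put $F(x)=F(x'):=d(x,x')A$, and let $F$ be empty elsewhere. This function is admissible. Since $x\preceq x'\preceq x$, it has no minimal point. So (P) holds.

If $M$ is not compact, take distinct points $x_n$ without a cluster point. If $0\in\operatorname{cl}K$, we can choose $k_i\in K$ with $d_i\|k_i\|\le2^{-i}$ and $h_i\in H$ with $h_i\le_Ck_i$. This contradicts (3.3), so $0\notin\operatorname{cl}K$.

If $M$ is not proper, these points can be chosen with all $d_i\le R$ for some $R$. Then $\sum_{i<n}d_ih_i\le_CR\sum_{i<n}h_i$ for all choices of $h_i\in H$, so (3.3) gives (U). Thus (E3) holds in every case.

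*Condition (E4).* Let $x_n$, $a$, $h_n$ be as in (E4), and let $L$ be the lower set. Modify (3.2) by putting $F(a):=-L$.

All the sets $E(x)$ lie in the closed set $-L$. This set is $C$-bounded, because it is contained in $\{-s_n\}_n+C+B_Y$, where $B_Y$ is the unit ball. The domain $\{x_n\}\cup\{a\}$ is closed, and each $x_n$ is isolated in it. Each $E(x_n)$ is closed, and $E(a)=-L$. Hence $\operatorname{epi}F$ is closed, and $F$ is admissible.

Only $a$ can be minimal, so $a\preceq x_0$. This gives $0\in-L+d(x_0,a)H$, as required.

**Sufficiency.** Assume (E1)–(E4) and let $F$ be admissible. Each $E(x)$ is closed and $C$-bounded.

*The relation is a partial order.* Transitivity follows from (E2) for three distinct points and is trivial otherwise. Suppose that $x\preceq x'\preceq x$ and $t:=d(x,x')>0$. Then

$$E(x)=E(x')\subset E(x)+tH.$$

So $t^{-1}E(x)$ violates (P). But (P) holds by (E3) and Proposition 3.1. Thus $\preceq$ is antisymmetric.

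We now verify the hypothesis of Lemma 2.1. For any strictly decreasing sequence $\{z_n\}$ and any $y\in E(z_0)$, repeated use of (3.1) gives $h_i\in H$ such that

$$y-s_n\in E(z_n),\qquad s_n:=\sum_{i<n}d(z_i,z_{i+1})h_i. \tag{3.4}$$

This series is majorized, since $E(M)$ is $C$-bounded.

*Every strictly decreasing sequence $\{x_n\}$ has a convergent subsequence.* In case (c) of (E3) this is immediate.

In case (b), fix $y\in E(x_0)$. Since $x_n\preceq x_0$ and $E(M)$ is $C$-bounded, there is a bounded sequence $\{u_n\}$ with $y-u_n\in d(x_0,x_n)K$ for $n\ge1$. As $0\notin\operatorname{cl}K$, the numbers $d(x_0,x_n)$ are bounded, and properness applies.

In case (a), suppose there is no convergent subsequence. By completeness there is an $\varepsilon$-separated subsequence $\{z_n\}$. Then (3.4) gives $\varepsilon\sum_{i<n}h_i\le_Cs_n$, contradicting (U).

*The limit is a lower bound.* Let a subsequence $\{z_n\}$ converge to $a$. After deleting finitely many terms, $a\notin\{z_n\}$. We have $E(z_n)\subset E(z_j)$ for $j\ge n$, so closedness of the epigraph yields

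$$E(z_n)\subset E(a),\qquad\forall n. \tag{3.5}$$

In particular, $a\in\operatorname{dom}F$.

Fix $y\in E(z_0)$, and let $L$ be the lower set of a series as in (3.4). By (3.5), $y-s_n+C\subset E(a)$ for all $n$. Since $E(a)$ is closed, $y-L\subset E(a)$. By (E4), $y-d(z_0,a)h\in E(a)$ for some $h\in H$. Thus $a\preceq z_0$.

The same argument applies to every tail of $\{z_n\}$. By transitivity, $a\preceq x_n$ for all $n$. Lemma 2.1 completes the proof. □

For distinct points $x_n$ and any $h_i\in H$, condition (E2) gives by induction

$$\sum_{i<n}d(x_i,x_{i+1})h_i\in d(x_0,x_n)K\qquad(n\ge1). \tag{3.6}$$

This often reduces the criterion to a test on triples of points.

**Corollary 3.3.** *Suppose that $K$ is closed, $0\notin K$, and the hypotheses of Lemma 2.3 hold. Then $(M,C,H)$ has the Ekeland property if and only if (E1) and (E2) hold.*

*Proof.* A majorized series $\sum h_i$ would converge, forcing $h_i\to0$ and $0\in K$. So (U) holds. Under (E2), the series in (E4) converges to a point of its lower set. By (3.6) and closedness, that point lies in $d(x_0,a)K$. Now use (2.3) and Theorem 3.2. □

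**Example 3.1.** Let $N$ be a *monotone* norm on $\mathbb R^m$, meaning that $N(v)\le N(w)$ whenever $0\le v\le w$ coordinatewise. Take $C=\mathbb R^m_+$ and $H_N:=\{v\in C:N(v)=1\}$. Then $K=\{v\in C:N(v)\ge1\}$, and Lemma 2.3(a) holds with $y^*$ a multiple of $(1,\dots,1)$. Hence, for complete $M$, the Ekeland property holds if and only if, for all distinct $x,y,z\in M$ and all $v,w\in\mathbb R^m_+$,

$$N(v)=d(x,y),\quad N(w)=d(y,z)\quad\Longrightarrow\quad N(v+w)\ge d(x,z). \tag{3.7}$$

## 4. Convexity and the Geometry of the Domain

We first treat convex $K$. The relevant condition on $(C,H)$ is:

**(Σ)** The lower set of every majorized $H$-series $\sum_i\lambda_ih_i$ with $\sum_i\lambda_i=1$ meets $H$.

**Theorem 4.1.** *Suppose that $K$ is convex. Then $(M,C,H)$ has the Ekeland property if and only if $M$ is complete and both of the following hold:*

- *(I) either $0\notin\operatorname{cl}K$, or $M$ is compact and (P) holds;*
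- *(II) either $M$ is line-sparse, or (Σ) holds.*

*Proof.* Condition (E2) follows from (2.1) and (2.2). By Proposition 3.1, (E3) is equivalent to (I). It remains to show that (E4) is equivalent to (II) when $M$ is complete.

Assume (II). Take data as in (E4), with partial sums $s_n$, and let $r$ and $t_n$ be as in Lemma 2.2. By (2.2), $s_n\in t_nK$ for $n\ge1$. If some $t_n\ge r$, then $s_n\in rK$, and (2.3) gives the conclusion of (E4). Otherwise $t_n\to r$ and $M$ is not line-sparse, by Lemma 2.2. Then (Σ) holds, and we apply it with $\lambda_i:=d(x_i,x_{i+1})/r$.

Conversely, assume that (E4) holds and $M$ is not line-sparse. An infinite bounded set of reals contains a strictly monotone sequence. So there are numbers $0=t_0<t_1<\cdots$ with finite limit $r$, and points $x_n\in M$ with $d(x_m,x_n)=|t_m-t_n|$. These points converge to some $a$, and $d(x_n,a)=r-t_n>0$.

Let $\sum\lambda_ih_i$ be as in (Σ), with partial sums $\sigma_n$ and lower set $L$. We redistribute it over the gaps $t_{n+1}-t_n$. Put $\Lambda_n:=\sum_{i<n}\lambda_i$. Let $g:[0,r)\to H$ equal $h_i$ on $[r\Lambda_i,r\Lambda_{i+1})$, and set

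$$G(t):=\int_0^tg(s)\,ds\qquad(0\le t<r).$$

Each such integral is a finite sum. By (2.2), $G(t_{n+1})-G(t_n)\in(t_{n+1}-t_n)K$. Choose $h_n'\in H$ with

$$(t_{n+1}-t_n)h_n'\le_CG(t_{n+1})-G(t_n).$$

Whenever $r\Lambda_m\ge t_n$, we then have

$$\sum_{i<n}d(x_i,x_{i+1})h_i'\le_CG(t_n)\le_CG(r\Lambda_m)=r\sigma_m.$$

So the new series is majorized, and its lower set is contained in $rL$. By (E4), $rL$ meets $rH$. This proves (Σ). □

Recall that $H$ is *$\sigma$-convex* if every $H$-series whose coefficients sum to $1$ converges to a point of $H$.

**Proposition 4.2.** *Let $K$ be convex. Each of the following implies (Σ):*

- *(a) $H$ is $\sigma$-convex;*
- *(b) $H$ is closed and convex, and the hypotheses of Lemma 2.3 hold;*
- *(c) $K=\bigcup_{t>1}tK$, as is the case when $K$ is open.*

*Proof.* Case (a) is immediate. In case (b), the series converges, and its sum is the limit of the points $s_n/\sum_{i<n}\lambda_i\in H$. In case (c), $h_0\in tK$ for some $t>1$. Hence $s_n\in(t\lambda_0+\lambda_1+\dots+\lambda_{n-1})K\subset K$ for large $n$, and (2.3) applies. □

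Under (1.3), $\|h+c\|\ge\zeta\,d(0,H)>0$ for $h\in H$ and $c\in C$, so $0\notin\operatorname{cl}K$. In a Banach space, hypothesis (ii) then falls under Proposition 4.2(a), while (i) and (iii) fall under Proposition 4.2(b). Thus Theorem 4.1 contains [11, Theorem 3.5].

The next two examples show that both of the geometric alternatives in Theorem 4.1 are needed.

**Example 4.1.** Let $C=\mathbb R^2_+$ and $H=K=\{(u,v)\in C:v>0\text{ or }u\ge1\}$. This set is convex, and $0\in\operatorname{cl}K$.

On a nonempty closed $C$-bounded set $A$, the function $u+v$ attains its minimum, and a minimizer is not in $A+H$. So (P) holds. A majorized $H$-series whose coefficients sum to $1$ converges. Its sum has $v>0$ if some term does, and has $u\ge1$ otherwise. So (Σ) holds.

Therefore $(M,C,H)$ has the Ekeland property if and only if $M$ is compact.

**Example 4.2.** Let $Y=c_0$, with its usual positive cone $C$ and unit vectors $e_i$. Put $\lambda_i:=2^{-i-1}$ and

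$$H:=\Big\{y\in C:\sum_i\lambda_iy_i=1\Big\}.$$

Then (1.3) holds with $\zeta=1$. For $h_i:=e_i/\lambda_i\in H$, the partial sums of $\sum\lambda_ih_i$ are $e_0+\dots+e_{n-1}$, so the series is majorized. Every $y$ in its lower set has $y_i\le1$ for all $i$ and $y_i\to0$. Hence $\sum\lambda_iy_i<1$, and (Σ) fails.

Therefore $(M,C,H)$ has the Ekeland property if and only if $M$ is complete and line-sparse.

Theorem 4.1 and Example 4.2 settle when (i)–(iii) can be deleted.

**Corollary 4.3.** *Let $M$ be complete. Then $(M,C,H)$ has the Ekeland property for every Banach space $Y$ and every pair $(C,H)$ satisfying (1.3) if and only if $M$ is line-sparse.*

**Remark 4.1.** Ultrametric spaces and spheres of strictly convex normed spaces have no three distinct collinear points, so they are line-sparse. So is every real algebraic subset of Euclidean space that contains no line, since it meets each line in a finite set.

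For any metric $d$ and $0<\delta<1$, the metric

$$d_\delta:=(1-\delta)d+\delta\frac{d}{1+d}$$

satisfies the strict triangle inequality on distinct points, and $(1-\delta)d\le d_\delta\le d$. Thus every complete metric is arbitrarily close, in the bi-Lipschitz sense, to a complete line-sparse one.

On line-sparse spaces the assumptions on $Y$ and $F$ can be reduced much further. As in [12, 13], $F$ is *sequentially lower monotone* if $x_n\to a$ and $F(x_n)\subset F(x_{n+1})+C$ for all $n$ imply $F(x_n)\subset F(a)+C$ for all $n$.

**Theorem 4.4.** *Let $M$ be complete and line-sparse. Let $C$ be a convex cone containing $0$ in a vector space $Y$, and let $\emptyset\ne H\subset C$ with $H+C$ convex. Suppose that $F:M\to2^Y$ is sequentially lower monotone, and that $x_0\in\operatorname{dom}F$ and $\varepsilon>0$ satisfy*

$$F(x_0)\not\subset F(x)+\varepsilon H+C,\qquad\forall x\in M. \tag{4.1}$$

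*Then for every $\gamma>0$ some $\bar x\in\operatorname{dom}F$ satisfies (1.1), (1.2) and $d(x_0,\bar x)<\varepsilon/\gamma$.*

*Proof.* Dividing $F$ and $\varepsilon$ by $\gamma$, we take $\gamma=1$. By (2.1) and (2.2), the relation (3.1) is transitive. Let $A:=\{x\in\operatorname{dom}F:x\preceq x_0\}$.

Consider a chain $z_n\preceq\dots\preceq z_0$ in $A$ of length $t:=\sum_{i<n}d(z_i,z_{i+1})>0$. Then

$$E(x_0)\subset E(z_0)\subset E(z_n)+tK, \tag{4.2}$$

so $t<\varepsilon$ by (4.1). This has three consequences:

- $d(x_0,x)<\varepsilon$ for all $x\in A$;
- $\preceq$ is antisymmetric on $A$, since repeating a cycle would give arbitrarily long chains;
- every strictly decreasing sequence $\{z_n\}$ in $A$ has finite length, and so converges to some $a\in M$.

For such a sequence, sequential lower monotonicity gives $E(z_n)\subset E(a)$ for all $n$. Pass to any tail that omits $a$, and denote it again by $\{z_n\}$. By Lemma 2.2, some chain $z_n\preceq\dots\preceq z_0$ has length at least $d(z_0,a)$. Now (4.2) gives $E(z_0)\subset E(a)+d(z_0,a)K$, that is, $a\preceq z_0$. Hence $a\in A$, and $a$ is a lower bound of the original sequence.

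Lemma 2.1 gives a minimal point of $A$. By transitivity it is minimal in $\operatorname{dom}F$. □

We next decide when convexity itself is necessary. For $\alpha\in[0,1]$, the space $M$ satisfies $\mathrm{SRA}(\alpha)$ (see [3, 17]) if, for all $x,y,z\in M$,

$$d(x,z)\le\max\{d(x,y),d(y,z)\}+\alpha\min\{d(x,y),d(y,z)\}.$$

We say that $M$ has *small rough angles* if this holds for some $\alpha<1$. The case $\alpha=0$ defines ultrametric spaces. On $\mathbb R^2$, put

$$N_\alpha(v):=(1-\alpha)\|v\|_\infty+\alpha\|v\|_1,\qquad H_\alpha:=\{v\in\mathbb R^2_+:N_\alpha(v)=1\}.$$

**Theorem 4.5.** *Let $M$ be complete.*

- *(a) For $\alpha\in[0,1]$, the triple $(M,\mathbb R^2_+,H_\alpha)$ has the Ekeland property if and only if $M$ satisfies $\mathrm{SRA}(\alpha)$.*
- *(b) If $M$ does not have small rough angles and $(M,C,H)$ has the Ekeland property, then $\operatorname{cl}(H+C)$ is convex.*

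*Consequently, the Ekeland property holds on $M$ for some pair $(C,H)$ with $H+C$ closed and nonconvex if and only if $M$ has small rough angles.*

*Proof.* (a) For $v,w\in\mathbb R^2_+$,

$$N_\alpha(v+w)\ge N_\alpha(v)+\alpha\|w\|_1\ge N_\alpha(v)+\alpha N_\alpha(w).$$

The same holds with $v$ and $w$ interchanged. So if $N_\alpha(v)=s$ and $N_\alpha(w)=t$, then

$$N_\alpha(v+w)\ge\max\{s,t\}+\alpha\min\{s,t\},$$

with equality for $v=(s,0)$ and $w=(0,t)$. Thus (3.7) is equivalent to $\mathrm{SRA}(\alpha)$.

(b) Take $\alpha_j\in(0,1)$ with $\alpha_j\to1$. For each $j$ there are points $x_j,y_j,z_j$ with

$$a_j:=d(x_j,y_j)\ge b_j:=d(y_j,z_j),\qquad d(x_j,z_j)>a_j+\alpha_jb_j.$$

These three points are necessarily distinct. Put $\mu_j:=b_j/a_j\in(0,1]$ and $Q:=\operatorname{cl}K$. From (E2) and (2.1), after taking closures,

$$Q+\mu_jQ\subset(1+\alpha_j\mu_j)Q. \tag{4.3}$$

Passing to a subsequence, assume that $\mu_j\to\mu$. Let $k,k'\in Q$.

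*Case $\mu>0$.* By (4.3) and closedness, $(k+\mu k')/(1+\mu)\in Q$. Thus the closed set $Q$ contains a point strictly between any two distinct points of $Q$, and so it is convex.

*Case $\mu=0$.* Put $q_j:=1+\alpha_j\mu_j$. We claim that

$$k+\alpha_j^{-1}(q_j^{\,i}-1)k'\in q_j^{\,i}Q,\qquad i=0,1,2,\dots. \tag{4.4}$$

This is clear for $i=0$. To pass from $i$ to $i+1$, add

$$\mu_jq_j^{\,i}k'=\alpha_j^{-1}(q_j^{\,i+1}-q_j^{\,i})k'$$

and use (4.3) multiplied by $q_j^{\,i}$.

Given $r>1$, choose $i(j)$ with $q_j^{\,i(j)}\le r<q_j^{\,i(j)+1}$. Since $q_j\to1$, we have $q_j^{\,i(j)}\to r$. Dividing (4.4) by $q_j^{\,i(j)}$ and letting $j\to\infty$ gives $r^{-1}k+(1-r^{-1})k'\in Q$. Hence $Q$ is convex.

For the last assertion, let $\alpha<1$. The closed set $H_\alpha+\mathbb R^2_+$ contains $(1,0)$ and $(0,1)$ but not their midpoint. Now combine (a) and (b). □

**Corollary 4.6.**

- *(a) Let $M$ be a nonzero Banach space. Then $(M,C,H)$ has the Ekeland property if and only if $K$ is convex, $0\notin\operatorname{cl}K$ and (Σ) holds.*
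- *(b) Let $M$ be an infinite closed subset of a finite-dimensional normed space, and let $K$ be closed. Then $(M,C,H)$ has the Ekeland property if and only if $K$ is convex and (I) and (II) hold.*
- *(c) A complete space $M$ has the Ekeland property with every pair $(C,H)$ satisfying (U) if and only if $M$ is ultrametric.*

*Proof.* (a) Applied to points on a line, (E2) gives $sK+tK\subset(s+t)K$ for all $s,t>0$, which is convexity. Since $M$ is neither compact nor line-sparse, Theorem 4.1 gives the result.

(b) By Theorems 4.1 and 4.5, it suffices to show that $M$ does not have small rough angles. This fact is known (cf. [3, 10]), and we include the short argument.

Fix $\alpha<1$ and partition the unit sphere into finitely many sets of diameter less than $1-\alpha$. Take distinct $x_n\in M$, and color each pair $i<j$ by the set containing $(x_i-x_j)/\|x_i-x_j\|$. Ramsey's theorem gives a monochromatic triple $i<j<l$. Write $x_i-x_j=sv$ and $x_j-x_l=tw$, with $s,t>0$ and unit vectors $v,w$. Then

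$$\|x_i-x_l\|\ge s+t-\min\{s,t\}\|v-w\|>\max\{s,t\}+\alpha\min\{s,t\}.$$

(c) Let $M$ be ultrametric. Condition (E2) follows from $sK+tK\subset\max\{s,t\}K$. In (E4) we have $d(x_0,x_n)=d(x_0,a)$ for large $n$, so (3.6) and (2.3) give its conclusion. Thus Theorem 3.2 applies.

Conversely, $(\mathbb R^2_+,H_0)$ satisfies (U), and Theorem 4.5(a) gives $\mathrm{SRA}(0)$. □

**Remark 4.2.**

(a) Perturbation by a convex set goes back to Bednarczuk and Zagrodny [1]. Condition (E2) is the triangle inequality for the set-valued metrics of Gutiérrez, Jiménez and Novo [5], and it is a standing assumption in [7, 15]. Convex series give sufficient conditions in [12, 13, 15]; in particular, case (a) of Proposition 4.2 is Qiu's condition. The assumption $0\notin\operatorname{cl}(H+C)$ appears in [7, 12, 13]. For a singleton $H$, (4.1) is the approximate minimality condition of Ha [6]. The necessity of completeness in the scalar case is due to Weston [16] and Sullivan [14]. To our knowledge, the characterization for a prescribed domain is new, as are the roles of collinear sets and rough angles.

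(b) The sufficiency proofs of Theorems 3.2 and 4.1 do not use the norm, so they hold in any Hausdorff topological vector space. They use closedness of $\operatorname{epi}F$ only to obtain (3.5) and closedness of the sets $F(x)+C$. They therefore also cover sequentially lower monotone functions with $C$-bounded range and closed sets $F(x)+C$, as considered in [12].

(c) The necessity statements concern validity for all admissible $F$. An individual function may have a point satisfying (1.1) and (1.2) even when our conditions fail. Also, for general nonconvex $K$, condition (E4) involves $M$ and $H$ jointly. We have eliminated it in Corollary 3.3 and for ultrametric $M$, but we do not claim that it always splits as in Theorem 4.1.

## 5. Error Bounds in Monotone Norms

Let $f_1,\dots,f_m:M\to(-\infty,+\infty]$ be lsc, and let $N$ be a monotone norm on $\mathbb R^m$. Put

$$\Omega:=\bigcap_{i=1}^m\operatorname{dom}f_i,\qquad S:=\{x:f_i(x)\le0,\ i=1,\dots,m\}.$$

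For $x\in\Omega$, let $g(x):=(f_1(x)_+,\dots,f_m(x)_+)$, where $t_+:=\max\{t,0\}$. We use the convention $d(x,\emptyset)=+\infty$.

Say that $u\in\Omega$ *admits a $\gamma$-descent* if there is $\hat u\in\Omega\setminus\{u\}$ with $g(\hat u)\le g(u)$ coordinatewise and

$$\gamma d(u,\hat u)\le N\big(g(u)-g(\hat u)\big).$$

For the $l_1$-norm this is the descent property of [11], and (3.7) is just the triangle inequality. So the next result contains [11, Theorem 4.1], whose argument we adapt. It identifies all the monotone norms for which the same constant is valid.

**Theorem 5.1.** *Let $M$ be complete and let $N$ be a monotone norm on $\mathbb R^m$. The following are equivalent.*

*(a) Condition (3.7) holds.*

*(b) Let $f_1,\dots,f_m$ be any lsc functions as above, $\gamma,\tau_1>0$, and $W\subset\Omega$. Suppose that $d(w,S)\le\tau_1N(g(w))$ on $W$ and that each point of $\Omega\setminus(W\cup S)$ admits a $\gamma$-descent. Then, with $\tau:=\max\{\gamma^{-1},\tau_1\}$,*

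$$d(x,S)\le\tau N(g(x)),\qquad\forall x\in\Omega. \tag{5.1}$$

*Proof.* Assume (a). Take $C=\mathbb R^m_+$ and $H=H_N$. Let $F(x):=\{g(x)\}$ on $\Omega$, and let $F$ be empty elsewhere. The range of $F$ lies in $C$. Its epigraph is $\{(x,v):v\ge0,\ f_i(x)\le v_i\ \forall i\}$, which is closed. So $F$ is admissible.

Fix $x_0\in\Omega\setminus S$. By Example 3.1, some $u\in\Omega$ satisfies (1.1) and (1.2) with parameter $1/\tau$. In particular,

$$\tau\big(g(x_0)-g(u)\big)\in d(x_0,u)H+C. \tag{5.2}$$

Since $1/\tau\le\gamma$, (1.2) shows that $u$ admits no $\gamma$-descent. Hence $u\in W\cup S$. If $u\in S$, then (5.2) gives (5.1) at $x_0$. If $u=x_0$, then $x_0\in W$, and (5.1) holds at $x_0$ by assumption.

In the remaining case, $u\in W\setminus S$ and $u\ne x_0$. Let $\tau'>\tau$. Since $N(g(u))>0$, there is $z\in S$ with $d(u,z)\le\tau'N(g(u))$. The points $x_0,u,z$ are distinct. By (5.2) and (E2),

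$$\tau'g(x_0)=\tau'\big(g(x_0)-g(u)\big)+\tau'g(u)\in d(x_0,u)K+d(u,z)K\subset d(x_0,z)K.$$

Thus $d(x_0,S)\le\tau'N(g(x_0))$. Letting $\tau'\downarrow\tau$ proves (b).

Conversely, assume (b), and take $x,y,z,v,w$ satisfying the premise of (3.7). Let $(f_1,\dots,f_m)$ equal $v+w$ at $x$, $w$ at $y$ and $0$ at $z$, with every $f_i=+\infty$ elsewhere. These functions are lsc, $S=\{z\}$, and both $x$ and $y$ admit a $1$-descent. Applying (b) with $W=\emptyset$ and $\gamma=\tau_1=1$ gives $d(x,z)\le N(v+w)$. □
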